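\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{{\mathrm{d}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\lex}{\mathrm{lex}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{{\em Maxallent} on Arbitrary Probability Spaces: Convex Conditions and Lexicographic Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gorban showed that, for finitely many states and linear conditions, the positive minima of the Markov order are the conditional minimizers of strictly convex divergences. We study the same problem for densities with respect to an arbitrary equilibrium probability measure. For every convex set of conditions, the local minima of the Markov order, its global minima, and the minima of the order of all divergences coincide. For a closed convex set we prove a quantitative form of this equivalence. The entropy that can be produced along the Markov order, with the end point in the set, lies between $1/2$ and $1$ times the least error with which the initial density solves a normalized maximum entropy problem. Both constants are sharp. For $k$ moment conditions, the minimal densities are exactly the lexicographically nondecreasing functions of at most $k$ linear combinations of the moment functions. In general $k$ combinations are needed, and for $k\geq2$ a minimal density may fail to be the unique minimizer of any divergence. The main tool is a midpoint theorem: if no divergence increases from one density to another, then their midpoint is reachable from the first density in the Markov order.
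\end{abstract}

\end{frontmatter}

\section{Introduction}

Jaynes \cite{Jaynes} proposed to complete partial information about a probability distribution by choosing the compatible distribution of greatest entropy. This rule (Maxent) gives one answer as long as there is one entropy. After the works of R\'enyi \cite{Renyi}, Csisz\'ar \cite{Csiszar} and Morimoto \cite{Morimoto} there is an entropy for every convex function, and all of them obey the $H$-theorem for Markov processes. Gorban \cite{Gorban} suggested keeping all the resulting answers, and called this approach {\em Maxallent}. His main theorem identifies these answers with the minima of the Markov order, which is defined by dynamics alone.

That theorem concerns finitely many states, finitely many linear conditions and positive distributions. Its proof rests on the fact that the possible velocities form a polyhedral cone. Most applications of Maxent have infinitely many states, and many have inequalities or whole marginal distributions as conditions. In this paper we remove the three restrictions, find out which parts of the theorem change, and make the equivalence quantitative.

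\subsection{Approach \#1: all divergences at once}

Let $(\Omega,\mathcal F,\mu)$ be an arbitrary probability space. The measure $\mu$ is the equilibrium. We consider the distributions that are absolutely continuous with respect to $\mu$ and identify them with their densities:
$$\PP=\Big\{f\in L^1(\mu)\ \Big|\ f\geq0,\ \int f\,\D\mu=1\Big\}.$$
Convergence and closedness refer to the $L^1$ norm. For finite $\Omega$ we assume that all weights $\mu_i$ are positive; in the notation of \cite{Gorban}, $\mu_i=p_i^*$ and $f_i=p_i/p_i^*$.

A {\em divergence} is a functional
$$H_h(f)=\int h(f)\,\D\mu,$$
where $h:[0,\infty)\to(-\infty,+\infty]$ is convex and lower semicontinuous, and $h(1)<\infty$. By Jensen's inequality, $H_h\geq h(1)$ on $\PP$. The corresponding entropy is $-H_h$, so Maxent minimizes $H_h$. We write
$$f\succeq_H u\quad\mbox{if}\quad H_h(f)\geq H_h(u)\ \mbox{ for all divergences }H_h .$$
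This preorder is also known as relative majorization or thermomajorization.

\subsection{Approach \#2: the Markov order}

A {\em Markov operator} is a positive linear operator $T$ on $L^1(\mu)$ which preserves integrals and satisfies $T1=1$. It is a contraction. A {\em generator} is an operator $A=\kappa(T-I)$ with $\kappa\geq0$; it is {\em reversible} if $T$ is symmetric with respect to $\mu$. The Kolmogorov equation $\D f/\D t=Af$ has the solution $e^{tA}f$, and $e^{tA}$ is again a Markov operator. Thus our processes have bounded rates. For finite $\Omega$ they are all the continuous time Markov chains with equilibrium $\mu$.

Following \cite{GGJ,Gorban}, the {\em Markov order} $\succeq_M$ is the smallest closed transitive relation on $\PP$ that contains all pairs $(f,e^{tA}f)$, $t\geq0$. The cone of velocities at $f$ is
$$\mathbf Q(f)=\{Af\ |\ A\mbox{ is a generator}\}.$$

\begin{definition}
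Let $f\in C\subset\PP$. The density $f$ is a {\em local minimum of the Markov order} on $C$ if
\begin{equation}\label{local}
\boxed{(f+\mathbf Q(f))\cap C=\{f\}.}
\end{equation}
It is a {\em minimum of $\succeq_M$} (of $\succeq_H$) on $C$ if no $u\in C\setminus\{f\}$ satisfies $f\succeq_Mu$ (respectively, $f\succeq_Hu$).
\end{definition}

\subsection{The equivalence problem}

Let $\Omega$ be finite and let the conditions fix the averages of a vector $m=(m_1,\ldots,m_k)$ of moment functions. Theorem~1 of \cite{Gorban} states that a positive $f$ satisfies (\ref{local}) if and only if $f=g(\lambda_0+\lambda\cdot m)$ with a strictly monotonic $g$. Its corollaries identify these densities with the minima of $\succeq_M$ and of the order of all divergences. (Strict monotonicity must be relaxed when some values of $f$ coincide; see Remark~\ref{rem:ties}.) For matrices with given row and column sums, a criterion of the same kind was found earlier by Onn and Vallejo \cite{OV}.

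The Markov order on finite spaces is now well understood. Its velocity cone is generated by reversible chains \cite{GorbanLocal}. Lostaglio and Korzekwa \cite{LK} characterized reachability by continuous thermomajorization and proved that two-state relaxations suffice. They also proved that $\succeq_M$ and $\succeq_H$ agree on pairs of densities whose values are ordered in the same way. For other pairs the orders differ, and the gap has been studied as the effect of memory \cite{KL,CJK}. For Lebesgue measure, Kolmes and Fisch \cite{KF} showed that repeated averaging can imitate rearrangement; this uses the absence of atoms.

On general spaces, Joe \cite{Joe1,Joe2} studied majorization under constraints in connection with Maxent. The minimization of one fixed strictly convex integral functional under moment conditions was treated in great generality by Csisz\'ar and Mat\'u\v{s} \cite{CM2}. Shnirelman \cite{Shn} proved that a maximally mixed vorticity of given energy is a monotonic function of its stream function (see also \cite{DD}); this is a problem with one quadratic condition. We know of no earlier description of all the conditional minima on a general space. We prove the following results, with no assumptions on $(\Omega,\mathcal F,\mu)$.

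\begin{itemize}
\item For every convex $C$, the three kinds of minima coincide (Theorem~\ref{thm:convex}).
\item For closed convex $C$, the entropy production $D_M$ that is possible along the Markov order and the least Maxent error $R$ satisfy $\frac12R\leq D_M\leq R$. The minima are limits of Maxent solutions for smooth strictly convex divergences (Theorem~\ref{thm:convex}).
\item For $k$ moment conditions, the minima are exactly the densities $f=g(\Lambda m)$, where $\Lambda$ is a matrix with at most $k$ rows and $g$ is nondecreasing for the lexicographic order (Theorem~\ref{thm:moments}). The moment functions need not be bounded or $\mu$-integrable, and $f$ may have zeros.
\end{itemize}

Section~\ref{sec:ex} shows that the constants in the second result and the number of rows in the third are optimal. It also shows that the literal extension of Gorban's theorem is false.

Two of our devices are classical. Lexicographic chains of linear functionals are used for uniqueness in bounded moment problems \cite{Kemperman,Kellerer} and for the faces of convex cores of measures \cite{CM1}. Approximation of minimal points by minimizers of strictly monotonic scalar criteria goes back to Arrow, Barankin and Blackwell \cite{ABB}.

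\subsection{Main tool: the midpoint theorem}

In \cite{Gorban}, a short step from $f$ in any direction of $\mathbf Q(f)$ is realized by a Markov process. The admissible length depends on the gaps between the values of $f$, so this gives no control as the number of states grows. We replace it by a uniform statement:
\begin{equation}\label{mid}
\boxed{f\succeq_Hu\quad\Longrightarrow\quad f\succeq_M\frac{f+u}{2}.}
\end{equation}
The proof decomposes $u-f$ into transfers between pairs of states and performs them in the order of increasing gaps. To our knowledge (\ref{mid}) is new even for finite spaces.

\section{Local and global Markov order}

Let $\mathcal S$ be the cone of convex $C^\infty$ functions on $[0,\infty)$ with bounded derivative. For $h\in\mathcal S$ the divergence $H_h$ is finite and continuous on $\PP$. The following lemma is classical; Appendix~A derives it from Strassen's theorem.

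\begin{lemma}\label{lem:strassen}
For $f,u\in\PP$ the following are equivalent: {\rm(a)} $f\succeq_Hu$; {\rm(b)} $H_h(f)\geq H_h(u)$ for all $h\in\mathcal S$; {\rm(c)} $u=Tf$ for a Markov operator $T$.
\end{lemma}

By (b), the relation $\succeq_H$ is closed and transitive. By (c), it contains the pairs $(f,e^{tA}f)$. Hence
\begin{equation}\label{MH}
f\succeq_Mu\quad\Longrightarrow\quad f\succeq_Hu .
\end{equation}

For a set $B$ with $\mu(B)>0$, let $E_B$ replace a function on $B$ by its average over $B$ and leave it unchanged elsewhere. Then $E_B-I$ is a reversible generator. We call
$$e^{t(E_B-I)}=E_B+e^{-t}(I-E_B),\qquad t\geq0,$$
a {\em relaxation} of $B$.

We shall twice use a decomposition by levels. For $u=Tf$ and $t>0$ put
\begin{equation}\label{levels}
\chi^t=\mathbf 1_{\{f>t\}},\qquad d^t=T\chi^t-\chi^t .
\end{equation}
Since $0\leq T\chi^t\leq1$, we have $-1\leq d^t\leq0$ on $\{f>t\}$ and $0\leq d^t\leq1$ on $\{f\leq t\}$. The positive and negative parts $d^t_\pm$ have the same integral, which we denote by $c_t$. Since $f=\int_0^\infty\chi^t\,\D t$ in $L^1$, we have $u-f=\int_0^\infty d^t\,\D t$.

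\begin{proposition}\label{prop:finite}
Let $\Omega=\{1,\ldots,n\}$, $u=Tf$ and $0\leq\theta<1/2$. Then $(1-\theta)f+\theta u$ is obtained from $f$ by relaxations of two-point sets, and each pair of states is used at most once.
\end{proposition}

\begin{proof}
Define the fluxes
$$F^t_{ij}=\frac{\mu_i\,d^t_-(i)\;\mu_j\,d^t_+(j)}{c_t}\quad(F^t_{ij}=0\mbox{ if }c_t=0),\qquad F_{ij}=\int_0^\infty F^t_{ij}\,\D t .$$
Then $\sum_jF^t_{ij}=\mu_id^t_-(i)\leq\mu_i$ and $\sum_iF^t_{ij}=\mu_jd^t_+(j)\leq\mu_j$. Integration in $t$ gives
\begin{equation}\label{balance}
\mu_i(u_i-f_i)=\sum_jF_{ji}-\sum_jF_{ij}.
\end{equation}
A flux $F^t_{ij}$ can be positive only if $f_j\leq t<f_i$. Call $f_i-f_j$ the {\em gap} of the pair $(i,j)$. The pairs $(i,l)$ with gap at most $s$ receive flux only from the levels $t\in[f_i-s,f_i)$. The pairs $(l,j)$ with gap at most $s$ receive it only from $t\in[f_j,f_j+s)$. Therefore, for every $s>0$,
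\begin{equation}\label{gaps}
\sum_{l:\ f_i-f_l\leq s}F_{il}\leq\mu_is,\qquad\sum_{l:\ f_l-f_j\leq s}F_{lj}\leq\mu_js .
\end{equation}

List the pairs with $F_{ij}>0$ in nondecreasing order of their gaps. Start from $f$ and, for each pair in turn, move the probability $\theta F_{ij}$ from $i$ to $j$. By (\ref{balance}), the final density is $(1-\theta)f+\theta u$.

Consider the step for a pair $(i,j)$ with gap $s$, and let $w$, $w'$ be the densities before and after it. All transfers made so far, including this one, have gaps at most $s$. By (\ref{gaps}), $w_i'\geq f_i-\theta s$ and $w_j'\leq f_j+\theta s$. Hence
$$w_i-w_j\geq w_i'-w_j'\geq(1-2\theta)s>0 .$$
The step preserves $\mu_iw_i+\mu_jw_j$ and multiplies $w_i-w_j$ by a number in $(0,1]$. It is therefore a relaxation of $\{i,j\}$.
\end{proof}

\begin{theorem}[Midpoint theorem]\label{thm:mid}
On any probability space, $f\succeq_Hu$ implies $f\succeq_M(1-\theta)f+\theta u$ for $0\leq\theta\leq1/2$. Moreover, this density is a limit of densities obtained from $f$ by finite sequences of relaxations.
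\end{theorem}

\begin{proof}
It suffices to treat $\theta<1/2$ and pass to the limit. By Lemma~\ref{lem:strassen}, $u=Tf$. Choose increasing finite algebras $\mathcal G_n$ that together generate $\sigma(f,u)$, and let $E_n$ be the conditional expectations. By martingale convergence, $f_n=E_nf\to f$ and $E_nu\to u$. For $u_n=E_nTf_n$ we get
$$\|u_n-u\|_1\leq\|f_n-f\|_1+\|E_nu-u\|_1\to0 .$$
On $\mathcal G_n$-measurable functions, $E_nT$ is a Markov operator of the finite space whose points are the cells of $\mathcal G_n$ of positive measure. Proposition~\ref{prop:finite} gives a product $S_n$ of relaxations of unions of two cells such that $S_nf_n=(1-\theta)f_n+\theta u_n$. Since $\|S_nf-S_nf_n\|_1\leq\|f-f_n\|_1$, we obtain $S_nf\to(1-\theta)f+\theta u$.
\end{proof}

\begin{corollary}\label{cor:half}
Let $C\subset\PP$ be convex, $f\in C$, and let $\Phi:C\to(-\infty,+\infty]$ be convex with $\Phi(f)<\infty$. Then
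$$\sup_{u\in C,\ f\succeq_Mu}[\Phi(f)-\Phi(u)]\ \geq\ \frac12\sup_{u\in C,\ f\succeq_Hu}[\Phi(f)-\Phi(u)] .$$
\end{corollary}

\begin{proof}
Replace each $u$ on the right by $(f+u)/2$ and use convexity.
\end{proof}

For example, take $\Omega$ finite and $\Phi$ linear, such as an energy or a reaction yield. Memory can then at most double the best decrease of $\Phi$, whatever the equilibrium and the number of states.

\section{Equivalence of the two approaches for convex conditions}

To measure the error in a Maxent problem we need a normalization, because divergences can be multiplied by small constants. A {\em base function} for $f\in\PP$ is a continuous strictly convex function $h_0$ on $[0,\infty)$, smooth on $(0,\infty)$, such that $h_0(s)/s\to\infty$ as $s\to\infty$ and $H_{h_0}(f)<\infty$. We write $H_0=H_{h_0}$. If $f$ has finite relative entropy, one can take $h_0(s)=s\ln s$. Every $f$ has a base function: take $\sum_{n\geq1}\ln(1+e^{s-t_n})$ with $t_n\geq n$ so large that $\int\ln(1+e^{f-t_n})\,\D\mu\leq2^{-n}$.

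For $f\in C$ and a base function $h_0$ define
\begin{equation}\label{DR}
\begin{aligned}
D_M(f)&=\sup\{H_0(f)-H_0(u)\ |\ u\in C,\ f\succeq_Mu\},\\
R(f)&=\inf_{h\in\mathcal S}\Big[H_{h_0+h}(f)-\inf_{u\in C}H_{h_0+h}(u)\Big].
\end{aligned}
\end{equation}
Thus $D_M$ is the entropy that can be produced along the Markov order if the conditions must hold again at the end. The number $R$ is the least error with which $f$ solves a Maxent problem on $C$, among the divergences obtained from $H_0$ by a smooth convex correction.

\begin{theorem}\label{thm:convex}
Let $(\Omega,\mathcal F,\mu)$ be any probability space, $C\subset\PP$ a convex set, and $f\in C$. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $f$ is a local minimum of the Markov order on $C$;
\item[\rm(ii)] $f$ is a minimum of $\succeq_M$ on $C$;
\item[\rm(iii)] $f$ is a minimum of $\succeq_H$ on $C$.
\end{itemize}
If $C$ is also closed, then for every base function for $f$
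\begin{equation}\label{main}
\boxed{\tfrac12R(f)\leq D_M(f)\leq R(f),}
\end{equation}
and {\rm(i)--(iii)} are equivalent to $R(f)=0$. When $C$ is closed and these conditions hold, there are $h_n\in\mathcal S$ such that the unique minimizers of $H_{h_0+h_n}$ on $C$ converge to $f$.
\end{theorem}

\begin{proof}
{\em Equivalence of {\rm(i)--(iii)}.} Suppose (iii) fails, so that $u=Tf\in C\setminus\{f\}$. Then $u=f+(T-I)f$, and (i) fails. By Theorem~\ref{thm:mid}, $f\succeq_M(f+u)/2\in C\setminus\{f\}$, and (ii) fails. Conversely, if (ii) fails then (iii) fails by (\ref{MH}). If (i) fails, then $f+\kappa(Tf-f)\in C\setminus\{f\}$ for some $\kappa$ and $T$. With $a=\min(\kappa,1)$, convexity gives $((1-a)I+aT)f\in C\setminus\{f\}$, and (iii) fails.

{\em The inequalities.} Let $C$ be closed. Define $D_H$ in the same way as $D_M$, with $\succeq_H$ in place of $\succeq_M$. By (\ref{MH}) and Corollary~\ref{cor:half}, $\frac12D_H\leq D_M\leq D_H$. We prove that
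\begin{equation}\label{duality}
R(f)=D_H(f).
\end{equation}
If $u\in C$ and $f\succeq_Hu$, then $H_{h_0+h}(f)-H_{h_0+h}(u)\geq H_0(f)-H_0(u)$ for each $h\in\mathcal S$. Hence $R\geq D_H$.

For the opposite inequality fix $c<H_0(f)-D_H$. The set $K=\{u\in C\ |\ H_0(u)\leq c\}$ is convex, closed by Fatou's lemma, and uniformly integrable because $h_0$ is superlinear. By the Dunford--Pettis theorem it is weakly compact. The sets
$$\{u\in K\ |\ H_h(u)\leq H_h(f)+\eta\},\qquad h\in\mathcal S,\ \eta>0,$$
are convex and closed, hence weakly closed. By Lemma~\ref{lem:strassen} and the choice of $c$, their intersection is empty. So some finite subfamily has empty intersection. This means that, for some $h_1,\ldots,h_N\in\mathcal S$ and $\eta>0$, the convex set
$$Y=\big\{b\in\R^{N+1}\ \big|\ \exists u\in C:\ b_0\geq H_0(u)-c,\ \ b_i\geq H_{h_i}(u)-H_{h_i}(f)-\eta\ \ (1\leq i\leq N)\big\}$$
does not contain $0$. There is therefore a vector $a\neq0$ with $a\cdot b\geq0$ on $Y$. All $a_i$ are nonnegative, since $Y$ is stable under increasing any coordinate. The point $(H_0(f)-c,-\eta,\ldots,-\eta)\in Y$ shows that $a_0>0$, and we take $a_0=1$. With $h=\sum_{i\geq1}a_ih_i\in\mathcal S$ we obtain
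$$H_0(u)+H_h(u)\geq c+H_h(f)\qquad\mbox{for all }u\in C .$$
Thus $R\leq H_0(f)-c$. Letting $c$ increase to $H_0(f)-D_H$ proves (\ref{duality}) and (\ref{main}).

If (iii) holds, then $D_H=0$. If it fails for some $u$, strict convexity gives $H_0((f+u)/2)<H_0(f)$, so $D_H>0$. Hence (iii) is equivalent to $R=0$.

{\em Convergence.} Let $R=0$, and choose $h_n\in\mathcal S$ for which the bracket in (\ref{DR}) equals $\varepsilon_n\to0$. Since $H_{h_n}$ is bounded below, the sublevel sets of $H_{h_0+h_n}$ in $C$ are weakly compact, as above. So there is a minimizer $f_n$, and it is unique by strict convexity. Put
$$\Delta(a,b)=h_0(a)+h_0(b)-2h_0\Big(\frac{a+b}2\Big)\geq0 .$$
Convexity of $h_n$ and minimality of $f_n$ give
$$\int\Delta(f,f_n)\,\D\mu\leq H_{h_0+h_n}(f)+H_{h_0+h_n}(f_n)-2H_{h_0+h_n}\Big(\frac{f+f_n}2\Big)\leq\varepsilon_n .$$
For fixed $a$, the function $\Delta(a,b)$ strictly increases as $b$ moves away from $a$. Therefore every subsequence of $(f_n)$ has a further subsequence that converges to $f$ almost everywhere. By Scheff\'e's lemma, $f_n\to f$ in $L^1$.
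\end{proof}

We call the densities that satisfy (i)--(iii) {\em minimal}. A unique minimizer of a divergence on $C$ satisfies (iii). So, for closed convex $C$, the Maxent solutions for smooth strictly convex divergences form a dense subset of the minimal densities. The set $C$ may be given, for example, by prescribed marginals or by any family of inequalities for the averages of bounded functions.

\begin{remark}
Every relation between $\succeq_M$ and $\succeq_H$ has the same minima on a convex set. Hence admitting diffusions, or other Markov processes with equilibrium $\mu$, in the definition of the global order does not change its minima.
\end{remark}

\section{Moment conditions and lexicographic multipliers}

Let $k\geq1$, let $m:\Omega\to\R^k$ be any measurable map, and let $M\in\R^k$. The conditions are
$$L=\Big\{u\in\PP\ \Big|\ \int|m|\,u\,\D\mu<\infty,\ \int m\,u\,\D\mu=M\Big\}.$$
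This set is convex. It need not be closed when $m$ is unbounded.

For $z,z'\in\R^r$ write $z>_\lex z'$ if $z\neq z'$ and the first nonzero coordinate of $z-z'$ is positive. We use the following fact: if an integrable vector function is $\geq_\lex0$ almost everywhere and is not almost everywhere zero, then its integral is $>_\lex0$. To see this, consider its first coordinate that is not almost everywhere zero. The next two lemmas are proved in Appendix~B.

\begin{lemma}\label{lem:alt}
Let $(W,\nu)$ be a finite measure space and let $Z:W\to\R^k$ be integrable. Then at least one of the following holds:
\begin{itemize}
\item[\rm($\alpha$)] there is a measurable $w:W\to[0,1]$ with $\int w\,\D\nu>0$ and $\int wZ\,\D\nu=0$;
\item[\rm($\beta$)] there is an orthogonal $k\times k$ matrix $\Lambda$ with $\Lambda Z>_\lex0$ almost everywhere.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:rep}
Let $f\in\PP$ and let $\Psi:\Omega\to\R^r$ be measurable. There is a lexicographically nondecreasing $g:\R^r\to[0,\infty]$ with $f=g(\Psi)$ almost everywhere if and only if
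\begin{equation}\label{comon}
\Psi(x)>_\lex\Psi(y)\quad\mbox{for $\mu\otimes\mu$-almost all $(x,y)$ with }f(x)>f(y).
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:moments}
Let $(\Omega,\mathcal F,\mu)$ be any probability space and $f\in L$. The following are equivalent:
\begin{itemize}
\item[\rm(a)] $f$ is minimal on $L$;
\item[\rm(b)] there are no reversible generator $A$ and time $t>0$ with $e^{tA}f\in L\setminus\{f\}$;
\item[\rm(c)] for some $r\leq k$, some real $r\times k$ matrix $\Lambda$ and some lexicographically nondecreasing function $g:\R^r\to[0,\infty]$,
\begin{equation}\label{lexform}
\boxed{f=g(\Lambda m)\quad\mbox{almost everywhere.}}
\end{equation}
\end{itemize}
\end{theorem}

The rows of $\Lambda$ are a hierarchy of Lagrange multipliers. Each row compares the states that the previous rows do not distinguish. By (b), the failure of minimality is always detected by a single time-homogeneous reversible process that returns to $L$ exactly.

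\begin{proof}
(a)$\Rightarrow$(b) follows from condition (ii) of Theorem~\ref{thm:convex}.

(b)$\Rightarrow$(c). Put $\rho=(1+|m|)^{-1}$ and
$$W=\{(x,y)\ |\ f(x)>f(y)\},\quad Z=m(x)-m(y),\quad\D\nu=\rho(x)\rho(y)(f(x)-f(y))\,\D\mu(x)\D\mu(y).$$
The measure $\nu$ on $W$ is finite and has the same null sets as $\mu\otimes\mu$. The function $Z$ is $\nu$-integrable, because $\rho(x)\rho(y)|Z|\leq1$. If ($\beta$) of Lemma~\ref{lem:alt} holds, then Lemma~\ref{lem:rep} with $\Psi=\Lambda m$ gives (c). We show that ($\alpha$) contradicts (b).

Take $w$ from ($\alpha$). Let $V\subset\R^k$ be a subspace of least dimension that contains $Z$ almost everywhere on $\{w>0\}$. For $\xi\in V$ with $|\xi|<1$ set
$$w_\xi=w\Big(1+\frac{\xi\cdot Z}{1+|Z|}\Big)\in[0,2].$$
Define a symmetric kernel by $q_\xi(x,y)=q_\xi(y,x)=\rho(x)\rho(y)w_\xi(x,y)$ for $(x,y)\in W$, and $q_\xi(x,y)=0$ if $f(x)=f(y)$. Put
$$A_\xi v(x)=\int q_\xi(x,y)(v(y)-v(x))\,\D\mu(y).$$
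Then $I+\frac12A_\xi$ is a symmetric Markov operator, so $A_\xi$ is a reversible generator. Since $(1+|m(x)|)q_\xi(x,y)\leq2$, the operator $A_\xi$ is bounded on the space $X=L^1((1+|m|)\mu)$. It depends affinely on $\xi$. By the symmetry of the kernel, for $v\in X$,
\begin{equation}\label{inV}
\int mA_\xi v\,\D\mu=-\iint_Wq_\xi(x,y)(v(x)-v(y))\,Z\,\D\mu(x)\D\mu(y)\in V .
\end{equation}
Consequently,
$$\Gamma(t,\xi)=\int_0^1\Big(\int mA_\xi e^{stA_\xi}f\,\D\mu\Big)\D s$$
is a smooth map from a neighbourhood of $(0,0)\in\R\times V$ to $V$, and
$$t\,\Gamma(t,\xi)=\int m\,e^{tA_\xi}f\,\D\mu-M .$$
By (\ref{inV}) and ($\alpha$),
$$\Gamma(0,\xi)=-\int w_\xi Z\,\D\nu=-\Sigma\xi,\qquad\Sigma=\int w\,\frac{ZZ^{\top}}{1+|Z|}\,\D\nu .$$
The matrix $\Sigma$ is positive definite on $V$, by the choice of $V$. The implicit function theorem gives $\xi(t)\to0$ with $\Gamma(t,\xi(t))=0$ for small $t$. (If $V=\{0\}$, take $\xi(t)=0$.) Thus $u_t=e^{tA_{\xi(t)}}f\in L$ for small $t>0$. Finally, $(u_t-f)/t\to A_0f$ as $t\to0$, and $A_0f\neq0$ because
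$$\int\arctan(f)\,A_0f\,\D\mu=-\int w\,\big(\arctan f(x)-\arctan f(y)\big)\,\D\nu<0 .$$
So $u_t\neq f$ for small $t>0$, contrary to (b).

(c)$\Rightarrow$(a). Let $\Psi=\Lambda m$, so that (\ref{comon}) holds. Suppose $u=Tf\in L$. We must show that $u=f$. Use the notation (\ref{levels}). Since $|d^t|\leq(f+u)/t$, the vector $J(t)=-\int\Psi d^t\,\D\mu$ is defined for $t>0$, and
$$c_tJ(t)=\iint(\Psi(x)-\Psi(y))\,d^t_-(x)\,d^t_+(y)\,\D\mu(x)\D\mu(y).$$
Where $d^t_-(x)d^t_+(y)>0$ we have $f(x)>t\geq f(y)$. By (\ref{comon}), $J(t)>_\lex0$ whenever $c_t>0$. If $c_t=0$, then $d^t=0$ and $J(t)=0$.

The identities
$$\int\phi f\,\D\mu=\int_0^\infty\!\!\int\phi\,\chi^t\,\D\mu\,\D t,\qquad\int\phi u\,\D\mu=\int_0^\infty\!\!\int\phi\,T\chi^t\,\D\mu\,\D t$$
hold for bounded measurable $\phi$, and hence for all measurable $\phi\geq0$ by monotone convergence. Apply them to the positive and negative parts of the coordinates of $\Psi$. Since $f,u\in L$, we find that $J$ is integrable and
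$$\int_0^\infty J(t)\,\D t=\int\Psi(f-u)\,\D\mu=0 .$$
Therefore $J(t)=0$, and so $d^t=0$, for almost all $t$. Thus $u=f$.
\end{proof}

In two important cases the hierarchy reduces to one multiplier.

\begin{corollary}\label{cor:one}
Assume that either
\begin{itemize}
\item[\rm(A)] $\Omega$ is finite, or
\item[\rm(B)] $m$ is $\mu$-integrable, and each function $\lambda\cdot m$ is almost everywhere constant or has a law without atoms.
\end{itemize}
Then for $f\in L$ the following are equivalent: $f$ is minimal; $f=g(\lambda\cdot m)$ for some $\lambda\in\R^k$ and some nondecreasing $g:\R\to[0,\infty]$; $f$ is the unique minimizer of some divergence $H_h$ on $L$. In case {\rm(A)}, $h$ can be chosen finite and strictly convex.
\end{corollary}

\begin{proof}
The second property implies minimality by Theorem~\ref{thm:moments}, and the third implies it by Theorem~\ref{thm:convex}(iii). Let $f$ be minimal. If $f=1$, take $g=1$ and $h(s)=(s-1)^2$. Otherwise take $\Psi=\Lambda m$ from (\ref{lexform}); it is not constant.

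In case (A) put $\psi=\sum_j\varepsilon^j\Psi_j$ with a small $\varepsilon>0$. In case (B) let $\psi$ be the first nonconstant coordinate of $\Psi$; then $\psi(x)\neq\psi(y)$ for almost all pairs. In both cases $\psi=\lambda\cdot m$ satisfies (\ref{comon}), so $f=g(\psi)$ with $g$ nondecreasing. In case (A), interpolate the finitely many relevant values so that $g$ is continuous and maps $\R$ onto $[0,\infty)$. In case (B), $g$ has only countably many discontinuities. So, in both cases, $g$ is finite and continuous at $\psi(x)$ for almost all $x$.

Choose $y_0$ with $g(y_0)<\infty$, and put
$$G(y)=\int_{y_0}^yg(z)\,\D z,\qquad h(s)=\sup_y\,[sy-G(y)].$$
If $g$ is finite and continuous at $y$, then $h(s)\geq sy-G(y)$, with equality exactly when $s=g(y)$. Hence $h(f)$ is finite almost everywhere and, for $u\in L$,
\begin{equation}\label{young}
h(u)\geq h(f)+\psi\,(u-f),\quad\mbox{with equality only where }u=f .
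\end{equation}
Since $f$ takes values on both sides of $1$, convexity gives $h(1)<\infty$. The bound $h(f)\leq h(1)+\psi(f-1)$ then shows that $H_h(f)<\infty$. Integration of (\ref{young}) gives $H_h(u)>H_h(f)$ for $u\in L\setminus\{f\}$. In case (A), every $s\geq0$ is a value of $g$, so $h$ is finite and has at each point a supporting line that touches it only there. Thus $h$ is strictly convex.
\end{proof}

\begin{remark}\label{rem:ties}
Case (A) is Gorban's theorem with one correction: $g$ cannot always be strictly monotonic. Take three states of equal weight, $m=(0,1,2)$ and $f=(\frac12,\frac12,2)$. This $f$ is minimal for its value of the moment. But if $f=g(\lambda_0+\lambda_1m)$ with an injective $g$, then $f_1=f_2$ forces $\lambda_1=0$, and $f$ would be constant. When the values of $f$ are positive and distinct, the interpolation above can be made strictly increasing with range $(0,\infty)$, as in \cite{Gorban}.
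\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Generalized normal distributions}

Let $\mu$ be an exponential distribution on $[0,\infty)$ and $m=(x,x^2)$. In \cite[Section~4]{Gorban} it is shown that densities of the form $g(\lambda_0+\lambda_1x+\lambda_2x^2)$ with monotonic $g$ minimize divergences. Condition (B) holds here. By Corollary~\ref{cor:one}, these densities, with jumps and flat pieces of $g$ allowed, are precisely the minima of the Markov order. The same conclusion holds for any $\mu$-integrable polynomial moments and any absolutely continuous $\mu$ on $\R^d$.

\subsection{The constants are sharp}

Take four states of equal weight and $0<\delta<1/4$. Put
$$f=\big(\tfrac32+\delta,\ \tfrac32-\delta,\ \tfrac34,\ \tfrac14\big),\qquad f^\theta=f+\theta\delta\,(-2,2,-1,1),\qquad C=\{f^\theta\ |\ 0\leq\theta\leq1\}.$$
The density $f^1$ is obtained by exchanging the first two states and relaxing the last two. So $f\succeq_Hf^\theta$ for all $\theta\in[0,1]$.

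Let $s(u)$ be the mean of the two largest coordinates of $u$. Doubly stochastic matrices do not increase $s$. We claim that $U(u)=\max\{u_2,s(u)\}$ does not increase along a solution $u(t)$ of a Kolmogorov equation. Indeed, $s(u(t))\leq U(u(0))$ for all $t$. Whenever $u_2(t)>U(u(0))$, the coordinate $u_2(t)$ is therefore the largest one, and its derivative is nonpositive. So $u_2$ never exceeds $U(u(0))$.

Since $U$ is continuous, $f\succeq_Mu$ implies $U(u)\leq U(f)=3/2$. But $f^\theta_2=\frac32+(2\theta-1)\delta$. Together with Theorem~\ref{thm:mid}, this shows that $f\succeq_Mf^\theta$ exactly when $\theta\leq1/2$. Hence the constant in Theorem~\ref{thm:mid} cannot be increased.

For $h_0(s)=s^2$ we have $H_0(f)-H_0(f^\theta)=\theta\delta/4+O(\delta^2)$, uniformly in $\theta$. By (\ref{duality}),
$$D_M(f)=\delta/8+O(\delta^2),\qquad R(f)=\delta/4+O(\delta^2).$$
So the lower bound in (\ref{main}) is sharp. The upper bound is attained for $C=\PP$, where $D_M(f)=R(f)=H_0(f)-h_0(1)$.

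\subsection{A minimum that needs all $k$ multipliers}

Let $k\geq2$, $\Omega=(-1,1)^k$ and $m(x)=x$. Let $\mu^{(j)}$ be the uniform distribution on
$$\Omega_j=\{x\in\Omega\ |\ x_1=\cdots=x_{j-1}=0\},$$
and let $\mu=\frac1k\sum_{j=1}^k\mu^{(j)}$. Put $f(0)=1$ and
$$f(x)=1+\frac{(k-j)\,{\rm sign}\,x_j+x_j}{2k},\qquad\mbox{where $x_j$ is the first nonzero coordinate of }x .$$
The law of $f$ is uniform on $(\frac12,\frac32)$, and $f$ is lexicographically nondecreasing. By Lemma~\ref{lem:rep} and Theorem~\ref{thm:moments}, $f$ is minimal on the set $L$ defined by its own moments. This set is closed, since $m$ is bounded.

\begin{proposition}\label{prop:flag}
Every representation {\rm(\ref{lexform})} of this $f$ has $r=k$. If $f$ minimizes a divergence $H_h$ on $L$ and $H_h(f)<\infty$, then $h$ is affine on $(1-\frac1{2k},1+\frac1{2k})$ and the minimizer is not unique.
\end{proposition}

\begin{proof}
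The relation $\Lambda z>_\lex0$ does not change if we subtract from a row a combination of earlier rows, multiply a row by a positive number, or delete a zero row. So we may assume that (\ref{comon}) holds for $\Psi=\Lambda x$ with orthonormal rows $\lambda_1,\ldots,\lambda_r$.

Suppose that $\lambda_i=e_i$ for $i<j\leq k$, where the $e_i$ are the standard basis vectors. For $\mu^{(j)}\otimes\mu^{(j)}$-almost all $(x,y)$ with $x_j>y_j$ we have $f(x)>f(y)$, while the first $j-1$ coordinates of $\Lambda(x-y)$ vanish. Hence $r\geq j$ and $\lambda_j\cdot(x-y)\geq0$ for these pairs. Their differences are dense in a half-ball $\{z_j>0,\ |z|<1\}$ of the space spanned by $e_j,\ldots,e_k$. This space contains $\lambda_j$, so $\lambda_j=e_j$. By induction, $r=k$.

Now let $f$ minimize $H_h$ with a finite value. Then $h$ is finite on $(\frac12,\frac32)$, and $h'(f)$ exists almost everywhere. On $\Omega'=\{|x_1|\leq1/2\}$ the values of $f$ lie in a compact part of this interval, where $h$ is Lipschitz. Let $v$ be bounded, vanish outside $\Omega'$, and be orthogonal in $L^2(\mu)$ to $1,x_1,\ldots,x_k$. Then $f+tv\in L$ for small $|t|$, and differentiation at $t=0$ gives $\int h'(f)v\,\D\mu=0$. It follows that $h'(f)=a+\lambda\cdot x$ almost everywhere on $\Omega'$, for some $a$ and $\lambda$.

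Where $x_1\neq0$, the function $h'(f)$ depends only on $x_1$. Hence $\lambda\cdot x$ is a multiple of $x_1$, and $h'(f)=a$ almost everywhere on $\Omega_k$. So $h$ is affine on the stated interval. Finally, take a small bounded $v\neq0$ supported in $\Omega_k\cap\{|x_k|<1/2\}$ and orthogonal to $1$ and $x_k$. Then $f+v\in L$ and $H_h(f+v)=H_h(f)$.
\end{proof}

Thus, already for two bounded moments and a density bounded away from $0$ and $\infty$, a minimum of the Markov order need not be a Maxent solution for any strictly convex divergence. The limit in Theorem~\ref{thm:convex} cannot be replaced by an exact minimizer.

\section{Conclusion}

The equivalence of the Markov order with the order of all divergences, as criteria for the most disordered distributions, needs only convexity of the conditions. It holds on every probability space because Markov processes can realize, in the limit, half of the change made by any Markov operator. For closed convex conditions the same factor $1/2$ relates entropy production to the Maxent error at every density, whether or not it is minimal.

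The description of each minimum by its own strictly convex divergence is special to finite spaces and fails in general. For closed convex conditions it is replaced by approximation. For $k$ moments it is replaced by the exact formula $f=g(\Lambda m)$, in which the real line of the classical multiplier rule becomes the lexicographically ordered space $\R^k$.

\section*{Appendix A. Divergences and Markov operators}

We use Strassen's theorem \cite[Theorem~8]{Strassen} in the following form. Let $\alpha,\beta$ be probability laws on $\R$ with the same finite mean, and suppose that $\int(s-t)_+\,\alpha(\D s)\leq\int(s-t)_+\,\beta(\D s)$ for all $t$. Then there is a probability kernel $N$ with $\int N(s,\cdot)\,\alpha(\D s)=\beta$ and $\int z\,N(s,\D z)=s$ for $\alpha$-almost all $s$.

\begin{proof}[Proof of Lemma~\ref{lem:strassen}]
(a)$\Rightarrow$(b) is immediate.

(b)$\Rightarrow$(c). The function $(s-t)_+$ is the uniform limit, as $\varepsilon\to0$, of the functions $\varepsilon\ln(1+e^{(s-t)/\varepsilon})\in\mathcal S$. So Strassen's theorem applies to the laws $\alpha$ of $u$ and $\beta$ of $f$. For $v\in L^1(\mu)$ write the conditional expectation of $v$ given $f$ as $\bar v(f)$, with $\bar v$ Borel, and set
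$$Tv(x)=\int\bar v(z)\,N(u(x),\D z).$$
This is well defined almost everywhere, because $\bar v$ is determined $\beta$-almost everywhere. The operator $T$ is positive, $T1=1$, $\int Tv\,\D\mu=\int\bar v\,\D\beta=\int v\,\D\mu$, and $Tf=u$.

(c)$\Rightarrow$(a). We may assume that $h(f)\in L^1(\mu)$. Write $h$ as the supremum of countably many affine functions $\ell_n$. Then $\ell_n(Tf)=T\ell_n(f)\leq Th(f)$, so $h(Tf)\leq Th(f)$. Integration gives (a).
\end{proof}

\section*{Appendix B. The lexicographic lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:alt}]
Assume that ($\alpha$) fails, and use induction on $k\geq0$. If $\nu=0$, then ($\beta$) is trivial. This covers $k=0$, since otherwise $w=1$ would satisfy ($\alpha$). Let $k\geq1$ and $\nu\neq0$. The set
$$\Big\{\int wZ\,\D\nu\ \Big|\ 0\leq w\leq1,\ \int w\,\D\nu>0\Big\}$$
is nonempty and convex, and does not contain $0$. So there is a unit vector $\lambda_1$ whose scalar product with each of its points is nonnegative. Taking for $w$ the indicator of $\{\lambda_1\cdot Z<0\}$, we see that this set is null. On $\{\lambda_1\cdot Z=0\}$ the function $Z$ takes values in $\lambda_1^\perp$, and ($\alpha$) fails for the restricted measure. The induction hypothesis gives an orthonormal basis $\lambda_2,\ldots,\lambda_k$ of $\lambda_1^\perp$. The matrix with rows $\lambda_1,\ldots,\lambda_k$ satisfies ($\beta$).
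\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
The representation implies (\ref{comon}) because the lexicographic order is total. Conversely, assume (\ref{comon}). Let $g(z)$ be the essential supremum of $f$ on $\{\Psi\leq_\lex z\}$, and let $g(z)=0$ if this set is null. Then $g$ is nondecreasing. By (\ref{comon}) and Fubini's theorem, $g(\Psi(x))\leq f(x)$ for almost all $x$.

For rational $q$ let
$$N_q=\big\{x\ \big|\ f(x)>q,\ \ \mu\{y\ |\ f(y)>q,\ \Psi(y)\leq_\lex\Psi(x)\}=0\big\}.$$
The pairs $(x,y)\in N_q\times N_q$ with $\Psi(y)\leq_\lex\Psi(x)$ form a null set. This set and its mirror image cover $N_q\times N_q$, so $\mu(N_q)=0$. Outside $\bigcup_qN_q$ we have $g(\Psi(x))>q$ for every rational $q<f(x)$. Hence $g(\Psi)=f$ almost everywhere.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Jaynes} E.T. Jaynes, Information theory and statistical mechanics, Phys. Rev. 106 (1957) 620--630.

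\bibitem{Renyi} A. R\'enyi, On measures of entropy and information, in: Proc. 4th Berkeley Symp. Math. Statist. Probab., vol.~1, 1961, pp. 547--561.

\bibitem{Csiszar} I. Csisz\'ar, Eine informationstheoretische Ungleichung und ihre Anwendung auf den Beweis der Ergodizit\"at von Markoffschen Ketten, Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl. 8 (1963) 85--108.

\bibitem{Morimoto} T. Morimoto, Markov processes and the $H$-theorem, J. Phys. Soc. Japan 18 (1963) 328--331.

\bibitem{Gorban} A.N. Gorban, Maxallent: Maximizers of all entropies and uncertainty of uncertainty, Comput. Math. Appl. 65 (2013) 1438--1456.

\bibitem{GGJ} A.N. Gorban, P.A. Gorban, G. Judge, Entropy: the Markov ordering approach, Entropy 12 (2010) 1145--1193.

\bibitem{OV} S. Onn, E. Vallejo, Permutohedra and minimal matrices, Linear Algebra Appl. 412 (2006) 471--489.

\bibitem{GorbanLocal} A.N. Gorban, Local equivalence of reversible and general Markov kinetics, Physica A 392 (2013) 1111--1121; arXiv:1205.2052.

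\bibitem{LK} M. Lostaglio, K. Korzekwa, Continuous thermomajorization and a complete set of laws for Markovian thermal processes, Phys. Rev. A 106 (2022) 012426; arXiv:2111.12130.

\bibitem{KL} K. Korzekwa, M. Lostaglio, Optimizing thermalizations, arXiv:2202.12616.

\bibitem{CJK} J. Czartowski, A. de Oliveira Junior, K. Korzekwa, Thermal recall: memory-assisted Markovian thermal processes, arXiv:2303.12840.

\bibitem{KF} E.J. Kolmes, N.J. Fisch, Recovering Gardner restacking with purely diffusive operations, Phys. Rev. E 102 (2020) 063209; arXiv:2009.03882.

\bibitem{Joe1} H. Joe, Majorization, randomness and dependence for multivariate distributions, Ann. Probab. 15 (1987) 1217--1225.

\bibitem{Joe2} H. Joe, Majorization and divergence, J. Math. Anal. Appl. 148 (1990) 287--305.

\bibitem{CM2} I. Csisz\'ar, F. Mat\'u\v{s}, Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities, Kybernetika 48 (2012) 637--689; arXiv:1202.0666.

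\bibitem{Shn} A.I. Shnirelman, Lattice theory and flows of ideal incompressible fluid, Russian J. Math. Phys. 1 (1993) 105--114.

\bibitem{DD} M. Dolce, T.D. Drivas, On maximally mixed equilibria of two-dimensional perfect fluids, Arch. Ration. Mech. Anal. 246 (2022) 735--770; arXiv:2204.03587.

\bibitem{Kemperman} J.H.B. Kemperman, On sets that are uniquely determined by a restricted set of integrals, Trans. Amer. Math. Soc. 322 (1990) 417--458.

\bibitem{Kellerer} H.G. Kellerer, Uniqueness in bounded moment problems, Trans. Amer. Math. Soc. 336 (1993) 727--757.

\bibitem{CM1} I. Csisz\'ar, F. Mat\'u\v{s}, Convex cores of measures on $\R^d$, Studia Sci. Math. Hungar. 38 (2001) 177--190.

\bibitem{ABB} K.J. Arrow, E.W. Barankin, D. Blackwell, Admissible points of convex sets, in: Contributions to the Theory of Games II, Princeton University Press, 1953, pp. 87--91.

\bibitem{Strassen} V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965) 423--439.

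\end{thebibliography}

\end{document}
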